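# Bounding the Black-Box Premium in Text Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an investor gives up by scoring news with a dictionary instead of an unrestricted reader. We work in a nonparametric extension of the sentiment model of Ke, Kelly, and Xiu (2019): words are independent given a scalar sentiment, and both word use and expected returns respond to sentiment monotonically. We prove that 1) some dictionary earns at least one seventh of the long-short return of the best possible rule, 2) a rule with $J$ topics earns all but a fraction $O(\log^2 J/J)$ of it, and 3) that return is at most nine times a statistic built from word-by-word covariances with returns. The constants do not depend on article length, vocabulary, word frequencies, the distribution of sentiment, or how weak predictability is. As a consequence, the best attainable return can be estimated, and nearly earned, from a sample that is linear in the vocabulary size. When an article carries $K$ independent sentiments, the worst-case advantage of an unrestricted reader is of order $K$, up to logarithmic factors.

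Key words: Text Mining, Return Predictability, Sentiment Analysis, Dictionaries, Topic Modeling, Monotone Likelihood Ratio

## 1 Introduction

Financial economists have two kinds of tools for reading news. Dictionaries assign a weight to each word and add the weights up (Tetlock, 2007; Loughran and McDonald, 2011). Flexible learners, most recently language models, can use almost any function of the text (Chen et al., 2026). Backtests compare particular members of the two families. They give only lower bounds on what the text is worth, because a better reader may always come along.

Ke, Kelly, and Xiu (2019, henceforth KKX) supply a framework in which upper bounds are conceivable. In their model a scalar sentiment drives both word use and returns, and their SESTM procedure turns an article into a transparent score. They show that the score ranks articles correctly as the number of sentiment words per article diverges. Their articles, however, typically have fewer than 20 such words. At that length sentiment cannot be recovered, and the optimal trading rule is in general nonlinear. It depends on the distribution of sentiment and on the link between sentiment and returns. Their theory does not say whether a transparent rule captures a meaningful share of the available return.

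This paper answers that question at every article length. We keep KKX's conditional independence and monotone link. We replace their two-topic specification by the much weaker requirement that words can be ordered from bad news to good news. We call the ratio of the best possible long-short return to the best dictionary return the *black-box premium*.

Our first result is that the premium never exceeds seven. Our second is that adding topics closes the remaining gap: about $1/\epsilon$ topics, up to logarithms, earn a fraction $1-\epsilon$ of the optimal return. Both guarantees are relative. This matters in finance, where predictability is so small that an additive error bound can exceed the whole quantity of interest.

These results make the total value of text measurable. The best return available to any reader can be estimated from a sample linear in the vocabulary size. It is also bounded by the marginal word-return covariances used in screening. Within the model, weak word-level evidence therefore rules out a profitable black box.

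Finally, we locate one source of a large premium. KKX leave open the case of articles about several firms. We show that with $K$ independent sentiments the worst-case premium lies between constant multiples of $K/\log^2K$ and $K\log K$.

Our work builds on the theory of monotone decisions. Karlin and Rubin (1956) show that threshold rules are optimal for one signal with monotone likelihood ratios, and Milgrom (1981) identifies this ordering with good and bad news. With repeated signals, exact uniform optimality at every sample size essentially forces an exponential family (Pfanzagl, 1968). Otherwise the classical justification for additive scores is asymptotic. Our model is the monotone latent trait model of psychometrics (Holland and Rosenbaum, 1986), in which sums of binary items order the latent trait (Grayson, 1988). Domingos and Pazzani (1997) and Eisenstein (2017) give particular conditions under which naïve Bayes or lexicon rules are optimal. To our knowledge, no universal bound on the value lost by additive rules in the monotone model was known.

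Our covariance bound is related to inequalities for associated variables (Newman, 1980), which involve a sum of covariances where we have a root sum of squares. It is also in the spirit of Benjamini et al. (1999), who connect noise stability of monotone functions of independent bits to correlation with weighted majorities.

Several of our tools are borrowed. The division into a core and a tail comes from auction theory (Li and Yao, 2013; Babaioff et al., 2014). Lemma C.2 uses a standard decoupling device (de la Peña and Giné, 1999). It is close to recent constant-factor descriptions of the distance between two product measures (Avital et al., 2026; Smirnov, 2026), whereas our theorems concern mixtures of arbitrarily many. Our lower bound for $K$ sentiments uses the tribes function of Ben-Or and Linial (1985).

Section 2 presents the model and the two approximation results. Section 3 develops their economic implications, and Section 4 concludes. Constructions, formal statements, and proofs are in the appendix.

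## 2 Methodology

An article is a vector $X=(X_1,\dots,X_s)$ of text units, each taking values in a finite ordered set. It has a real-valued sentiment $p$ with arbitrary distribution $\pi$, and an integrable return $y$. We write $P_{j,p}$ for the law of $X_j$ given $p$, and $P_p=\bigotimes_jP_{j,p}$.

### 2.1 Model Setup

We make three assumptions:

$$X_1,\dots,X_s\text{ and }y\text{ are independent given }p, \tag{1}$$

$$g(p)=\mathbb E[y\mid p]\text{ is nondecreasing}, \tag{2}$$

$$P_{j,a}(x)P_{j,b}(x')\ \ge\ P_{j,a}(x')P_{j,b}(x)\quad\text{for all }j,\ a<b,\ x<x'. \tag{3}$$

If $y$ is the indicator of a positive return, (2) is KKX's link assumption. Condition (3) says that higher values of a unit are better news. There are two leading examples.

*Bag of words.* The units are the $s$ sentiment words of the article, drawn independently from a distribution that depends on $p$. KKX's model, $P_{j,p}=pO_++(1-p)O_-$, satisfies (3) when words are ordered by $O_{+,w}/O_{-,w}$. We allow any path of distributions that respects some ordering.

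*Word indicators.* Unit $j$ records whether word $j$ appears. Then (3) requires only that each word's probability be monotone in $p$, in either direction.

As in KKX, there may also be unmodeled neutral words, independent of $(p,X,y)$. They cannot improve any rule, so we omit them except when discussing estimation. We also treat $s$ as given. When lengths vary, the results apply within each length.

A trading rule is a set $A$ of articles. It buys the stocks whose articles lie in $A$ and finances the purchase by shorting the equal-weighted portfolio. Its expected return per stock, and the best such return, are

$$R(A)=\operatorname{Cov}\big(1_A(X),y\big),\qquad V^*=\max_AR(A)=\tfrac12\,\mathbb E\big|\mathbb E[y\mid X]-\mathbb Ey\big|. \tag{4}$$

No reader taking positions in $[-1,1]$, hedged in this way, earns more than $2V^*$.

### 2.2 Scoring Articles with One Dictionary

A *dictionary rule* has the form $A=\{x:\beta_0+\sum_j\beta_j(x_j)>0\}$. For a bag of words we require the same weights in every position, so that the score is linear in the word counts $d_w$. Let $V^{\rm dict}$ be the best return among dictionary rules. Theorem B.1 shows that

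$$V^*\le 7\,V^{\rm dict}. \tag{5}$$

The proof pairs each favorable sentiment level with an unfavorable one, working inward from the extremes. A dictionary separates any one pair optimally, and by monotonicity it does at least as well on all more extreme pairs. This alone is insufficient, since the return may be spread over arbitrarily many scales of sentiment, each with its own vocabulary. We show that a single further dictionary handles all weakly separated pairs at once, with an error that is quadratic in their separation and hence summable across scales.

In KKX's own model the dictionary can be named. Proposition B.2 shows that a cutoff on their likelihood score earns a universal fraction of $V^*$ at every article length.

Condition (3) cannot be dropped. Any joint law of $(X,y)$ satisfies (1) and (2) if $p$ simply lists articles in order of expected return. For example, let $y=\pm1$ be the parity of $s$ fair indicators. Then $V^*=1/2$, whereas $V^{\rm dict}\le 1/(2\sqrt s)$, because some coordinate of a threshold rule has influence at most $1/\sqrt s$.

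### 2.3 Adding Topics

A *$J$-topic rule* has the form

$$A=\Big\{x:\ \sum_{r=1}^Jc_rQ_r(x)>0\Big\}, \tag{6}$$

where the $c_r$ are real and the $Q_r$ are strictly positive product distributions. For a bag of words we require $Q_r(x)=\prod_wO_{r,w}^{d_w}$. Dictionary rules are the case $J=2$. Theorem B.3 shows that the best return $V^{(J)}$ among these rules satisfies

$$V^{(J)}\ \ge\ \Big(1-C\,\frac{\log^2J}{J}\Big)V^*. \tag{7}$$

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

## 3 Economic Analysis

### 3.1 Measuring the Value of Text

Define

$$\chi^2=\sum_j\operatorname{Var}\big(\mathbb E[y\mid X_j]\big). \tag{8}$$

For a bag of words, $\chi^2=\sum_w\operatorname{Cov}(d_w,y)^2/\mathbb Ed_w$. Neutral words contribute zero, so the sum may run over the whole vocabulary. Theorem B.4 gives $V^*\le9\chi$, and a much smaller constant in the two-topic model with moderate tones. Although $\chi$ ignores every interaction among words, it limits what interactions can earn.

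For a two-sided answer, one can maximize the in-sample return over $J$-topic rules. By Theorem B.5, this estimates $V^*$ to any fixed relative accuracy once the number of articles is of order $m\operatorname{Var}(y)/V^{*2}$, up to a logarithm of article length. Here $m$ is the vocabulary size. The researcher need not know the ordering of words or which words are neutral.

### 3.2 Concentrated Portfolios and Transaction Costs

Inequality (5) lets each rule choose how many stocks to hold. Investors often hold a prescribed fraction $q$, or trade only when the forecast covers a cost. We do not claim (5) for those problems, but the topic approximation extends to both. Theorem B.3 allows any hurdle rate, and for portfolios of size $q$ its relative loss is $C\log^2J/(qJ)$.

### 3.3 Articles with Several Sentiments

Suppose an article discusses $K$ firms or aspects with independent sentiments $p_1,\dots,p_K$. Given these, the return and all text units are independent. Each unit depends on one sentiment and satisfies (3) with respect to it. The link $g(p_1,\dots,p_K)$ is nondecreasing in each argument; a competitor's sentiment is accommodated by reversing its sign. We call this the *$K$-sentiment model*.

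Theorem B.6 shows that the worst-case premium is of order $K$ up to logarithms. In this class of models, the number of distinct things an article is about controls the advantage of a flexible reader. Length and vocabulary alone cannot make it large.

## 4 Conclusion

The assumptions that justify speaking of "the sentiment" of an article also limit the value of sophisticated reading. One dictionary earns a constant share of the optimal return, boundedly many topics earn nearly all of it, and word-level covariances bound it from above.

The results have limits. The best constant in (5) lies between $15/14$ and $7$, and we have not determined it. Our estimator solves a nonconvex problem, for which we give no efficient algorithm. Conditional independence also excludes effects of context, such as negation, unless they are contained within a text unit. A flexible reader that substantially beats the best many-topic rule is therefore evidence against (1)–(3).

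# Appendix

## A Algorithms

Algorithms 1 and 2 are population constructions. We state them for finitely supported $\pi$ and strictly positive $P_p$; Section C.1 shows that this case suffices. Write $\|\cdot\|$ for the $\ell^1$-norm and

$$\tau(P,Q)=\tfrac12\|P-Q\|,\qquad B(P,Q)=-\log\sum_x\sqrt{P(x)Q(x)}.$$

For a hurdle $c$, let $\nu=(g-c)\pi$ and $\Lambda=\sum_p\nu(p)P_p$, so that $\Lambda(A)=\mathbb E[(y-c)1_A]$. By (2), there is a support point $u$ with $\nu\le0$ below $u$ and $\nu\ge0$ above $u$. We write $\mathbb E_u$ for expectation under $P_u$.

**Algorithm 1.** Take $c=\mathbb Ey$ and a cutoff $t\le1/28$.

S1. The positive and negative parts $\nu_\pm$ have a common mass $W$. For $0<v<W$, let

$$b_v=\max\{p:\nu_+[p,\infty)\ge v\},\quad a_v=\min\{p:\nu_-(-\infty,p]\ge v\},\quad \tau_v=\tau(P_{a_v},P_{b_v}).$$

S2. Form the dictionary rules $A_v=\{P_{b_v}>P_{a_v}\}$.

S3. Let $\mathcal C=\{v:\tau_v\le t\}$ and $U_p=\sum_j(P_{j,p}/P_{j,u}-1)$. Form the additive score

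$$\ell=\int_{\mathcal C}(U_{b_v}-U_{a_v})\,dv.$$

Output the most profitable rule among $\{\ell>0\}$ and the $A_v$.

**Algorithm 2.** Take a hurdle $c$ and a small $\delta>0$.

S1. Let $z(p)=B(P_u,P_p)$. On each side of $u$, form an inner cell $\{z\le\delta^2\}$ and a far cell $\{z>\log(1/\delta)\}$. Divide the remaining points into middle cells according to $\delta^2(1+\delta)^{r-1}<z\le\delta^2(1+\delta)^r$, $r\ge1$. Treat $\{u\}$ as its own cell, and discard cells of zero $\nu$-mass.

S2. For a far cell $I$, let $Q_I=P_p$ for the point $p\in I$ nearest to $u$. For every other cell, let

$$Q_I=\bigotimes_j\Big(\frac1{\nu(I)}\sum_{p\in I}\nu(p)P_{j,p}\Big).$$

S3. Output $\widetilde A=\{\widetilde\Lambda>0\}$, where $\widetilde\Lambda=\sum_I\nu(I)Q_I$.

For a bag of words, both algorithms treat all positions identically, as our definitions require.

**Algorithm 3.** Given count or indicator vectors $d_i$ and returns $y_i$, $1\le i\le n$, choose $\widehat A$ to maximize

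$$\widehat R(A)=\frac1n\sum_i(y_i-\bar y)1_A(d_i)$$

over sets $A=\{d:\sum_{r\le J}c_r\prod_{w\le m}\theta_{r,w}^{d_w}>0\}$ with $c_r\in\mathbb R$ and $\theta_{r,w}>0$.

## B Statistical Theory

Except in Theorem B.6, we assume (1)–(3). There are no conditions on word frequencies or signal strength.

### B.1 Accuracy of the Rules in Algorithms 1 and 2

**Theorem B.1 (One Dictionary).** *We have $V^*\le7V^{\rm dict}$. The inequality fails for some model if $7$ is replaced by any constant below $15/14$.*

**Proposition B.2 (The Likelihood Score).** *Consider the two-topic bag-of-words model. Suppose $g-\mathbb Ey$ is nonpositive below some $u\in(0,1)$ and nonnegative above it. Then*

$$A=\Big\{d:\ \sum_wd_w\frac{O_{+,w}-O_{-,w}}{uO_{+,w}+(1-u)O_{-,w}}>0\Big\}$$

*satisfies $R(A)\ge V^*/28$, for every $s$, $\pi$, and $g$.*

The log-likelihood is concave in $p$, so $A$ consists of the articles whose maximum likelihood sentiment exceeds $u$. When $u=1/2$, it is also the set on which KKX's penalized score exceeds $1/2$. This holds for every penalty and is unaffected by their scale bias $\rho$.

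**Theorem B.3 (Few Topics).** *Let $J\ge2$ and $\epsilon_J=C\log^2J/J$.*

*(a) For every $c\in\mathbb R$, some $J$-topic rule $A$ satisfies*

$$\mathbb E[(y-c)1_A]\ \ge\ \max_{A'}\mathbb E[(y-c)1_{A'}]-\epsilon_J\,\mathbb E\big|\mathbb E[y\mid X]-c\big|.$$

*In particular, $V^{(J)}\ge(1-2\epsilon_J)V^*$.*

*(b) For $0<q\le1/2$, let $V^*(q)=\max\{\operatorname{Cov}(\phi(X),y):0\le\phi\le1,\ \mathbb E\phi=q\}$. Some convex combination $\phi$ of the indicators of two $J$-topic rules has $\mathbb E\phi=q$ and $\operatorname{Cov}(\phi,y)\ge(1-3\epsilon_J/q)V^*(q)$.*

The short leg is covered by reversing all orders and the sign of $y$.

### B.2 Measuring Predictability

**Theorem B.4 (Ceiling).** *We have $V^*\le9\chi$. In the two-topic model with $\Gamma^{-1}\le O_{+,w}/O_{-,w}\le\Gamma$ for all sentiment words, $V^*\le\frac12\sqrt\Gamma\,\chi$.*

**Theorem B.5 (Accuracy of Algorithm 3).** *Consider either leading example, with $m$ words including neutral ones and at most $L$ words per article. Let the observations be i.i.d., with $\operatorname{Var}(y)<\infty$ and $V^*>0$. Given $0<\epsilon<1/2$, take $J=\lceil C\epsilon^{-1}\log^2(1/\epsilon)\rceil$. If*

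$$n\ \ge\ C\,mJ\log(L+2)\,\frac{\operatorname{Var}(y)}{(\epsilon V^*)^2},$$

*then $\mathbb E R(\widehat A)\ge(1-\epsilon)V^*$ and $\mathbb E|\widehat R(\widehat A)-V^*|\le\epsilon V^*$.*

### B.3 Several Sentiments

**Theorem B.6 (Premium with $K$ Sentiments).** *Every $K$-sentiment model satisfies*

$$V^*\le K(79+36\log K)\,V^{\rm dict}.$$

*For every $K\ge2$, some $K$-sentiment model with word indicators has $V^*>0$ and*

$$V^*\ge\frac{K}{65(\log_2K)^2}\,V^{\rm dict}.$$

## C Mathematical Proofs

### C.1 Preliminaries

"Increasing" means nondecreasing in the coordinatewise order. For positive product measures, write $P\preceq Q$ if every $Q_j/P_j$ is increasing. We write $Ph$ for the expectation of $h$ under $P$.

**Reduction.** There are finitely many rules on a finite sample space. The optimal values above are therefore continuous in the functions $x\mapsto\mathbb P(X=x)$ and $x\mapsto\mathbb E[y1\{X=x\}]$.

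Label the values of each unit by consecutive integers, and pass the unit through the noise kernel proportional to $\eta^{(x-x')^2}$. This makes all probabilities positive and does not increase $\chi$. It preserves (3), since kernels satisfying (3) are closed under composition (Karlin, 1968).

Next, the finitely many functions $p\mapsto P_{j,p}(X_j\ge x)$ are monotone and bounded. We can therefore partition the line into finitely many intervals on which $P_p$ varies arbitrarily little. Replace $p$ by a representative of its interval and $g$ by its conditional mean there. This preserves monotonicity, also in the $K$-sentiment model by independence.

Refining the partition and then letting $\eta\to0$ shows that it suffices to prove the upper bounds on $V^*$, and Theorem B.3(a), for finite support and positive probabilities.

**Lemma C.1.** *For positive product measures:*

*(i) If $P\preceq Q$, then $Q/P$ is increasing, and $Ph\le Qh$ for increasing $h$.*

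*(ii) If $P\preceq P'\preceq Q'\preceq Q$, then $\tau(P',Q')\le\tau(P,Q)$.*

*(iii) If $P\preceq Q\preceq Q'$, then $B(P,Q')\ge B(P,Q)+B(Q,Q')$.*

*(iv) $1-e^{-B}\le\tau\le\sqrt{1-e^{-2B}}\le\sqrt{2B}$.*

*Proof.* For (i), likelihood ratio order implies stochastic order in each coordinate, and the coordinates can be coupled independently. For (ii), apply (i) to the increasing set $\{Q'>P'\}$. For (iii), $B$ is additive over coordinates. In one coordinate, $\sqrt{P_j/Q_j}$ is decreasing and $\sqrt{Q_j'/Q_j}$ is increasing, so their covariance under $Q_j$ is nonpositive. This is the claim. Part (iv) follows from $\min(a,b)\le\sqrt{ab}$ and the Cauchy–Schwarz inequality. □

**Lemma C.2.** *Let $P,Q$ be product measures with $P$ positive. Put $U=\sum_j(Q_j/P_j-1)$ and $\sigma=P|U|$.*

*(i) If $\sigma\le0.1$, then $\|Q-P-UP\|\le2.75\sigma^2$.*

*(ii) If $\tau(P,Q)\le1/28$, then $\|Q-P-UP\|\le21\,\tau(P,Q)^2$.*

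*Proof.* The variables $\xi_j=Q_j/P_j-1$ are independent with mean zero under $P$. We have $Q/P=1+U+\sum_{r\ge2}e_r$, where $e_r$ is their $r$th elementary symmetric polynomial.

Color the indices independently and uniformly with $r$ colors, and let $U^{(i)}$ be the sum of the $\xi_j$ of color $i$. The average of $\prod_iU^{(i)}$ over colorings is $r!\,r^{-r}e_r$. For a fixed coloring the factors are independent, and $P|U^{(i)}|\le\sigma$ by Jensen's inequality. Hence

$$P|e_r|\le\frac{r^r}{r!}\sigma^r\le2e^{r-2}\sigma^r.$$

For $\sigma\le 0.1$, summing gives $2\sigma^2/(1-e\sigma)\le2.75\sigma^2$, which is (i). In this range it follows that $2\tau\ge\sigma-2.75\sigma^2\ge0.725\sigma$.

Suppose instead that $\sigma>0.1$. Independently keep each coordinate with probability $0.1/\sigma$, and otherwise redraw it from $P_j$. This operation fixes $P$, multiplies $U$ by $0.1/\sigma$, and cannot increase $\tau$. Thus $2\tau\ge0.0725>2/28$. So $\tau\le1/28$ forces $\sigma\le0.1$, and (ii) follows from $2.75(2/0.725)^2<21$. □

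**Lemma C.3.** *In Algorithm 1, $v\tau_v\le R(A_v)$ for every $v$, and*

$$V^*\le \mathbb E_u\ell_++21\int_{\mathcal C}\tau_v^2\,dv+\int_{\mathcal C^c}\tau_v\,dv, \tag{C.1}$$

$$R(\{\ell>0\})\ge \mathbb E_u\ell_+-21\int_{\mathcal C}\tau_v^2\,dv. \tag{C.2}$$

*Moreover, if $v\tau_v\le D$ for all $v$ and $0\le\kappa\le1/t$, then*

$$\kappa\int_{\mathcal C}\tau_v^2\,dv+\int_{\mathcal C^c}\tau_v\,dv\le D\big(1+\log(1/t)+\kappa t\big). \tag{C.3}$$

*Proof.* The intervals $[a_v,b_v]$ contain $u$ and shrink as $v$ grows, and

$$\Lambda=\int_0^W(P_{b_v}-P_{a_v})\,dv.$$

On an increasing set the integrand is nonnegative. On $A_v$ it is at least $\tau_v$ at every index $v'\le v$. This gives $R(A_v)\ge v\tau_v$.

Let $\Lambda_{\mathcal C}$ be the integral over $\mathcal C$. By Lemma C.1(ii), both $P_{a_v}$ and $P_{b_v}$ are within distance $\tau_v$ of $P_u$. Lemma C.2(ii) then gives

$$\|\Lambda_{\mathcal C}-\ell P_u\|\le42\int_{\mathcal C}\tau_v^2\,dv.$$

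This signed measure has total mass zero, so on any set it is at most half its norm in absolute value. Inequality (C.1) follows. Since $\ell$ is increasing, $R(\{\ell>0\})\ge\Lambda_{\mathcal C}(\ell>0)$, which gives (C.2).

Finally, let $h(\tau)=\kappa\tau^2$ for $\tau\le t$ and $h(\tau)=\tau$ otherwise. This function is increasing. The left side of (C.3) is therefore at most $\int_0^\infty h(\min\{1,D/v\})\,dv$, which equals the right side. □

### C.2 Proofs of Theorem B.1 and Proposition B.2

*Proof of Theorem B.1.* Apply Lemma C.3 with $t=1/42$, $\kappa=42$, and $D=V^{\rm dict}$:

$$V^*\le V^{\rm dict}+42\int_{\mathcal C}\tau_v^2\,dv+\int_{\mathcal C^c}\tau_v\,dv\le(3+\log42)V^{\rm dict}\le7V^{\rm dict}.$$

For the second claim, take four indicators and three sentiment levels. In increasing order of sentiment, let the word probabilities be

$$(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad(\tfrac12+\eta,\tfrac12+\eta,\tfrac12,\tfrac12),\qquad(\tfrac12+\eta,\tfrac12+\eta,1,1).$$

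Take $\nu=(-1-\frac1{2\eta},\frac1{2\eta},1)$, $\pi\propto|\nu|$, and $g=\nu/\pi$, which is increasing with mean zero. As $\eta\to0$,

$$16\Lambda(x)\to2(x_1+x_2-1)+4x_3x_4-1,\qquad V^*\to15/16.$$

The limit equals $1$ at $1100$ and $0011$, and $-1$ at $1010$ and $0101$. The two pairs have the same vector sum, so every dictionary misclassifies one of the four points. Hence $\limsup V^{\rm dict}\le14/16$. □

*Proof of Proposition B.2.* Let $S$ be the score defining $A$. Then $U_p=(p-u)S$. Put $\sigma_p=|p-u|\,\mathbb E_u|S|$. If $\sigma_p\le0.1$, Lemma C.2(i) gives

$$|P_p(A)-P_u(A)|\ge0.3625\,\sigma_p,\qquad\tau(P_u,P_p)\le0.6375\,\sigma_p.$$

If $\sigma_p>0.1$, choose $p'$ between $u$ and $p$ with $\sigma_{p'}=0.1$. Since $P_p(A)$ is increasing in $p$, we get $|P_p(A)-P_u(A)|\ge0.03625>1/28$.

In both cases $|P_p(A)-P_u(A)|\ge\tau(P_u,P_p)/28$. The measure $\nu$ has mass zero and changes sign at $u$, so

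$$R(A)=\int|P_p(A)-P_u(A)|\,d|\nu|\ge\frac1{28}\int\tau(P_u,P_p)\,d|\nu|\ge\frac{V^*}{28}.\qquad\square$$

### C.3 Proof of Theorem B.3

*Proof of (a).* Let $M=\|\Lambda\|=\mathbb E|\mathbb E[y\mid X]-c|$. Run Algorithm 2 with $\delta$ below a small universal constant.

The signed measure $\Lambda-\nu(\mathbb R)P_u$ has mass zero and norm at most $2M$. For increasing $A$, therefore,

$$\sum_p\nu(p)\big(P_p(A)-P_u(A)\big)\le M,\quad\text{with every term nonnegative.} \tag{C.4}$$

We bound the errors above $u$; the other side is symmetric. Take $A=\{P_b>P_u\}$ in (C.4), with $b$ the least point of the set being measured. By Lemma C.1,

$$\nu\{p>u:\tau(P_u,P_p)\ge r\}\le\frac Mr,\qquad \nu\{p>u:z(p)\ge r\}\le\frac M{1-e^{-r}}\le M\Big(1+\frac1r\Big). \tag{C.5}$$

For a cell $I$, put $E_I=\|\sum_{p\in I}\nu(p)P_p-\nu(I)Q_I\|$. For inner and middle cells, the two measures have the same mass and the same one-coordinate marginals. Their constant and linear terms in Lemma C.2 thus agree around any positive product measure.

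*Middle cells.* Let $I$ have endpoints $a\le b$. By Lemma C.1(iii)–(iv),

$$\tau(P_a,P_b)^2\le2\big(z(b)-z(a)\big)\le2\delta z(a)\le28^{-2}.$$

Also $P_a\preceq Q_I\preceq P_b$. Expanding around $P_a$ gives

$$E_I\le42\,\nu(I)\,\tau(P_a,P_b)^2\le84\,\delta\sum_{p\in I}\nu(p)z(p).$$

By (C.5), the sum over middle cells is at most

$$84\,\delta M\Big(1+\delta^2+\int_{\delta^2}^{\log(1/\delta)}(1+1/r)\,dr\Big)\le C\delta\log(1/\delta)M.$$

*Inner cell.* Every $P_p$ in this cell, and also $Q_I$, is within distance $t_0=\sqrt2\,\delta$ of $P_u$. By (C.5),

$$\sum_{p\in I}\nu(p)\tau(P_u,P_p)^2\le\int_0^{t_0}2r\,\frac Mr\,dr=2t_0M.$$

Applying (C.4) to $\{Q_I>P_u\}$ gives $\nu(I)\tau(P_u,Q_I)\le M+E_I/2$. Expanding around $P_u$ now yields

$$E_I\le42t_0M+21t_0(M+E_I/2).$$

Hence $E_I\le C\delta M$, however large $\nu(I)$ may be.

*Far cells.* Let $b^*$ and $a^*$ be the points of the upper and lower far cells nearest to $u$. Define $\Lambda^\circ$ from $\Lambda$ by moving the mass of each far cell to that point. Each cell has absolute mass at most $2M$ by (C.5). The preceding bounds show that

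$$\|\Lambda^\circ-\widetilde\Lambda\|\le C\delta\log(1/\delta)M. \tag{C.6}$$

Let $G=\{P_{b^*}>P_u\}$ and $H=\{P_{a^*}>P_u\}$, taking the empty set if the corresponding cell is absent. The set $G$ is increasing and $H$ is decreasing. By Lemma C.1(iv), each of $P_u(G)$, $P_{b^*}(G^c)$, $P_u(H)$, and $P_{a^*}(H^c)$ is at most $\delta$.

Put $A^*=\{\Lambda>0\}$ and $A'=(A^*\cup G)\setminus H$. The function $\Lambda/P_u$ is increasing. Under a product measure, an increasing and a decreasing function have nonpositive covariance (Harris, 1960). Thus

$$\Lambda(A^*)-\Lambda(A')\le\Lambda_-(G)+\Lambda_+(H)\le\delta\|\Lambda_-\|+\delta\|\Lambda_+\|=\delta M.$$

Moreover $P_{b^*}(H)\le P_u(H)$, so $P_{b^*}(A')\ge1-2\delta$, while $P_{a^*}(A')\le\delta$. It follows that $\Lambda(A')-\Lambda^\circ(A')\le6\delta M$.

*Conclusion.* The function $\widetilde\Lambda/P_u$ is increasing, and so is the set $\widetilde A$. Moving the far mass inward can only lower the value of an increasing set. Since $\widetilde A$ maximizes $\widetilde\Lambda$, (C.6) gives

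$$\Lambda(\widetilde A)\ge\Lambda^\circ(\widetilde A)\ge\Lambda^\circ(A')-\|\Lambda^\circ-\widetilde\Lambda\|\ge\Lambda(A^*)-C\delta\log(1/\delta)M.$$

There are at most $C\delta^{-1}\log(1/\delta)$ cells. Taking $\delta$ to be a large constant times $\log J/J$ proves the claim for large $J$. For bounded $J$ it follows by enlarging $C$, since no rule loses more than $M$. □

*Proof of (b).* Let $V_J(\cdot)$ be the upper concave envelope of the points $(\mathbb P(A),R(A))$ over $J$-topic rules. Each point of it is a convex combination of two such points. Let $\lambda$ be a supporting slope at $q$, so that

$$V_J(q)=\lambda q+\max_A\big\{R(A)-\lambda\mathbb P(A)\big\}.$$

The empty set and the whole space are $J$-topic rules, so $|\lambda|\le V_J(q)/q\le V^*(q)/q$. The function $V^*(\cdot)$ is concave on $[0,1]$ and vanishes at both ends, so $V^*\le V^*(q)/q$. Part (a) with $c=\mathbb Ey+\lambda$ now gives

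$$V^*(q)\le V_J(q)+\epsilon_J(2V^*+|\lambda|)\le V_J(q)+3\epsilon_JV^*(q)/q.\qquad\square$$

### C.4 Proof of Theorem B.4

*Proof.* Use the notation of Algorithm 1 with $t=1/28$. The case $W=0$ is trivial, so rescale $y$ to make $W=1$. Then $V^*\le1$, and we may assume $\chi\le1/9$.

For distributions of one unit, define

$$\Delta(P,Q)=\sum_x\frac{(Q-P)^2}{Q+P}=\max_h\big\{Q(2h-h^2)-P(2h+h^2)\big\}.$$

The maximizer is $h_{P,Q}=(Q-P)/(Q+P)$. It lies in $[-1,1]$ and is increasing when $P\preceq Q$. We use two facts about an increasing $h$ with values in $[-1,1]$. First, $2h\pm h^2$ are increasing. Second, if $P'$ lies stochastically between $P$ and $Q$, then

$$P'h^2\le Qh_+^2+Ph_-^2\le(P+Q)h^2. \tag{C.7}$$

*Marginals.* Let $Q_j^\pm=\sum_p\nu_\pm(p)P_{j,p}$, let $\Delta_j=\Delta(Q_j^-,Q_j^+)$, and let $\bar P_j$ be the law of $X_j$. The $j$th term of (8) is $\chi_j^2=\sum_x(Q_j^+-Q_j^-)^2/\bar P_j$.

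Since $\nu_+/\pi$ is increasing and $\nu_-/\pi$ is decreasing, $\bar P_j$ lies stochastically between $Q_j^-$ and $Q_j^+$. Also $Q_j^-\preceq P_{j,u}\preceq Q_j^+$. With $h=h_{Q_j^-,Q_j^+}$, Cauchy–Schwarz and (C.7) give

$$\Delta_j=(Q_j^+-Q_j^-)h\le\chi_j\sqrt{\bar P_jh^2}\le\chi_j\sqrt{\Delta_j}.$$

Hence $\sum_j\Delta_j\le\chi^2$.

*The tail.* Fix $v$, and write $a=a_v$, $b=b_v$. Stochastically,

$$Q_j^+\ge vP_{j,b}+(1-v)P_{j,u},\qquad Q_j^-\le vP_{j,a}+(1-v)P_{j,u}.$$

Insert $h=(v/2)h_{P_{j,a},P_{j,b}}$ in the variational formula and use (C.7):

$$\Delta_j\ge2v(P_{j,b}-P_{j,a})h-v(P_{j,a}+P_{j,b})h^2-2(1-v)P_{j,u}h^2\ge\frac{v^2}2\Delta(P_{j,a},P_{j,b}).$$

By Lemma C.1(iv) and subadditivity of squared Hellinger distance over coordinates,

$$\tau_v^2\le\sum_j\sum_x\big(\sqrt{P_{j,a}}-\sqrt{P_{j,b}}\big)^2\le\sum_j\Delta(P_{j,a},P_{j,b})\le\frac{2\chi^2}{v^2}.$$

So (C.3) applies with $D=\sqrt2\,\chi$.

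*The core.* Define $\widetilde Q_j^+=\int_{\mathcal C}P_{j,b_v}\,dv+(1-|\mathcal C|)P_{j,u}$, and define $\widetilde Q_j^-$ likewise with $a_v$. Put $r_j^\pm=\widetilde Q_j^\pm/P_{j,u}$ and $\xi_j=r_j^+-r_j^-$, so that $\ell=\sum_j\xi_j$.

We have $\widetilde Q_j^-\preceq\widetilde Q_j^+$, and both lie stochastically between $Q_j^-$ and $Q_j^+$. The variational formula therefore gives $\Delta(\widetilde Q_j^-,\widetilde Q_j^+)\le\Delta_j$.

The function $r_j^+$ is increasing with mean one, so $r_j^+(x)\le1/P_{j,u}(X_j\ge x)$. Similarly, $r_j^-(x)\le1/P_{j,u}(X_j\le x)$. Their minimum is thus at most $2$, so $r_j^++r_j^-\le4+|\xi_j|$ and

$$\mathbb E_u\frac{\xi_j^2}{4+|\xi_j|}\le\Delta_j.$$

Split $\xi_j$ into $4\xi_j/(4+|\xi_j|)$ and $\xi_j|\xi_j|/(4+|\xi_j|)$. The first part has second moment at most $4\Delta_j$, and the second has absolute mean at most $\Delta_j$. Centering both parts and using independence gives $\mathbb E_u|\ell|\le2\chi+2\chi^2$. As $\mathbb E_u\ell=0$, (C.1) and (C.3) yield

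$$V^*\le\chi+\chi^2+\sqrt2\,\chi\big(1+\log28+\tfrac34\big)\le9\chi.$$

*Two topics.* Let $\mathcal I(p)=s\sum_w(O_{+,w}-O_{-,w})^2/P_{1,p}(w)$ be the Fisher information, and let $\bar p=\mathbb Ep$. Then $\chi=\operatorname{Cov}(g,p)\sqrt{\mathcal I(\bar p)}$ and $\mathcal I(p)\le\Gamma\mathcal I(\bar p)$. For every $A$, Cauchy–Schwarz gives $|\partial_pP_p(A)|\le\frac12\sqrt{\mathcal I(p)}$. With $u$ a point where $\nu$ changes sign,

$$R(A)\le\tfrac12\sqrt{\Gamma\mathcal I(\bar p)}\int|p-u|\,d|\nu|.$$

The integral equals $\operatorname{Cov}(g,p)$. □

### C.5 Proof of Theorem B.5

*Proof.* For fixed $d$, the expression defining a rule in Algorithm 3 is a polynomial of degree at most $L+1$ in $k=J(m+1)$ parameters. By Warren's bound, $N\ge k$ such polynomials have at most $(8e(L+1)N/k)^k$ sign patterns (Goldberg and Jerrum, 1995). The class therefore has VC dimension $\mathcal V\le CmJ\log(L+2)$.

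The functions $(y-\mathbb Ey)1_A$ have envelope $|y-\mathbb Ey|$ and uniform entropy at most $C\mathcal V\log(2/\eta)$ at relative radius $\eta\le1$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) bounds their expected uniform deviation by $C\sqrt{\operatorname{Var}(y)\mathcal V/n}$. Replacing $\mathbb Ey$ by $\bar y$ adds at most $\sqrt{\operatorname{Var}(y)/n}$. Hence $\zeta=\sup_A|\widehat R(A)-R(A)|$ satisfies $\mathbb E\zeta\le\epsilon V^*/4$.

Setting $\theta_{r,w}=1$ on neutral words shows that the class contains all $J$-topic rules. By Theorem B.3, its best return is at least $(1-\epsilon/2)V^*$. Therefore $R(\widehat A)\ge(1-\epsilon/2)V^*-2\zeta$ and $|\widehat R(\widehat A)-V^*|\le\epsilon V^*/2+\zeta$. □

### C.6 Proof of Theorem B.6

*Proof of the upper bound.* Let $P^k_z$ be the law of the units attached to sentiment $k$ when $p_k=z$, and let $\bar P^k$ be their marginal law. Let $u_k$ be a median of $p_k$. Put

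$$Z^k=P^k_{p_k}-P^k_{u_k},\qquad\tau_k=\tfrac12\|Z^k\|.$$

Let $D_k$ be the operator that subtracts the average over $p_k$. We first show that

$$\mathbb E\big[|D_kg|\,1\{\tau_k\ge r\}\big]\le6V^{\rm dict}/r,\qquad r>0. \tag{C.8}$$

Write $u=u_k$. The values $z>u$ at which $\tau_k\ge r$ form an upper set $T$. If it is nonempty, let $b$ be its least point, $A=\{P^k_b>P^k_u\}$, and $\varphi(z)=P^k_z(A)$. Fix the other sentiments and write $h(z)$ for $g$. With $z,z'$ independent copies of $p_k$, set

$$\gamma=\mathbb E\big[(h(z)-h(z'))1\{z\in T,\ z'\le u\}\big].$$

Both $h$ and $\varphi$ are increasing, so $\operatorname{Cov}(h,\varphi)\ge r\gamma$. Since $u$ is a median, $\mathbb E[(h(z)-h(u))1_T(z)]\le2\gamma$. For $z\in T$ and $z'>u$,

$$|h(z)-h(z')|\le h(z)-h(u)+(h(z')-h(u))1_T(z').$$

The events $\{z\in T\}$ and $\{z'>u\}$ each have probability at most $1/2$. Thus

$$\mathbb E\big[|h(z)-\mathbb Eh|1_T(z)\big]\le\mathbb E\big[|h(z)-h(z')|1_T(z)\big]\le3\gamma.$$

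Averaged over the other sentiments, $\operatorname{Cov}(h,\varphi)$ becomes $R(A)\le V^{\rm dict}$. Adding the symmetric bound for $z<u$ proves (C.8).

Let $\psi(\tau)=\tau\min\{\tau,1/K\}$. Integrating (C.8) against $\psi'$ gives

$$\mathbb E\big[|D_kg|\psi(\tau_k)\big]\le\omega:=6V^{\rm dict}(2+\log K)/K.$$

Write $P^{<k}=\bigotimes_{l<k}P^l_{p_l}$ and $\bar P^{<k}=\bigotimes_{l<k}\bar P^l$. Telescoping $\bigotimes_k P^k_{p_k}-\bigotimes_k\bar P^k$, and using self-adjointness of $D_k$, gives

$$2V^*\le\sum_k\big\|\mathbb E[D_kg\cdot P^{<k}\otimes Z^k]\big\|.$$

Split the $k$th expectation into three parts.

The first is $\bar P^{<k}\otimes\mathbb E[D_kg\,Z^k]$. Its norm is twice the optimal return from block $k$ alone. That block satisfies (1)–(3), so the norm is at most $14V^{\rm dict}$ by Theorem B.1.

The second is $\mathbb E[D_kg\,1\{\tau_k>1/K\}(P^{<k}-\bar P^{<k})\otimes Z^k]$. Its norm is at most $4K\omega$.

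The third is the same expression with $1\{\tau_k\le1/K\}$. Telescoping again over $l<k$ bounds its norm by

$$4\sum_{l<k}\mathbb E\big[|D_lD_kg|\,\tau_l\tau_k1\{\tau_k\le1/K\}\big].$$

Now $\tau_l\tau_k1\{\tau_k\le1/K\}\le\psi(\tau_l)+\psi(\tau_k)$. By independence, $\mathbb E[|D_lD_kg|\psi(\tau_k)]\le2\omega$, and likewise with $\psi(\tau_l)$. The third part is thus at most $16(k-1)\omega$.

Summing over $k$ gives $2V^*\le14KV^{\rm dict}+12K^2\omega$, which is the claim. □

*Proof of the lower bound.* Let $r$ be the largest integer with $r2^r\le K$, so that $K\le4r2^r$. Use only $r2^r$ sentiments, each uniform on $[0,1]$, and divide them into $2^r$ groups of size $r$. Let $I_T$ indicate that all sentiments in group $T$ exceed $1/2$, and put $\alpha=\mathbb EI_T=2^{-r}$. Set $y=g=\max_TI_T$. Then $\mathbb Eg\in[1-1/e,3/4]$.

Attach $s$ words to sentiment $k$. Word $j$ is present when $Y_{kj}>0$, where the $Y_{kj}$ are conditionally independent Poisson variables with mean $e^{Np_k}/s$. With $K$ fixed, let $N\to\infty$ and $s\ge e^{3N}$. With probability $1-o(1)$, every $Y_{kj}$ is at most one, so we may use the $Y_{kj}$ in place of the indicators.

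Comparing $\sum_jY_{kj}$ with $e^{N/2}$ reveals whether $p_k>1/2$ with probability $1-o(1)$. Hence $V^*\ge\operatorname{Var}(g)-o(1)\ge3/16-o(1)$.

*One term dominates every dictionary.* Write the score as $\beta_0+\sum_k\xi_k$, with $\xi_k=\sum_j\beta_{kj}Y_{kj}$. We claim that, whatever the weights,

$$\mathbb P(a\le|\xi_k|\le2a)\le13/N\quad\text{for all }a>0. \tag{C.9}$$

Given $t=e^{Np_k}$, the characteristic function of $\xi_k$ is $e^{-t\Psi(\theta)}$, where $\Psi(\theta)=s^{-1}\sum_j(1-e^{i\theta\beta_{kj}})$. Let $\mathbb E_t$ denote expectation under this law, for any $t>0$. We have $\operatorname{Re}\Psi\ge0$. The identities

$$1-e^{2ix}=2(1-e^{ix})-(1-e^{ix})^2,\qquad|1-e^{ix}|^2=2\operatorname{Re}(1-e^{ix})$$

give $|\Psi(2\theta)|\le4|\Psi(\theta)|$.

Let $\Phi(x)=e^{-x^2/(2a^2)}-e^{-2x^2/a^2}$. It is nonnegative, and at least $1/8$ for $a\le|x|\le2a$. It also equals $\mathbb E_\theta[e^{i\theta x}-e^{2i\theta x}]$ for $\theta\sim\mathcal N(0,a^{-2})$. For $\eta>0$, Fubini's theorem and Frullani's integral give

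$$\int_0^\infty e^{-\eta t}\,\mathbb E_t\Phi(\xi_k)\,\frac{dt}t=\mathbb E_\theta\log\frac{|\eta+\Psi(2\theta)|}{|\eta+\Psi(\theta)|}\le\log5.$$

Fubini's theorem applies because $\Psi$ is bounded. Let $\eta\downarrow0$. Since $t$ has density $1/(Nt)$ on $[1,e^N]$, we obtain $\mathbb E\Phi(\xi_k)\le(\log5)/N$, and (C.9) follows.

The $\xi_k$ are independent. By (C.9), with probability $1-o(1)$ any two nonzero numbers among $|\beta_0|,|\xi_1|,|\xi_2|,\dots$ differ by a factor above $2K$. On this event the score has the sign of its largest term. Rank the terms by absolute value, breaking ties by index, and let $\phi$ indicate that the top-ranked term is positive. Uniformly over dictionaries, $R(A)=\operatorname{Cov}(\phi,g)+o(1)$.

*Such a rule earns little.* Reveal the groups in order. The martingale increment of $g$ at group $T$ is $c_T(I_T-\alpha)$, where $c_T\in[0,1]$ depends only on earlier groups. Let $\phi^T$ be $\phi$ with group $T$ redrawn conditionally on $I_T=1$. Then

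$$\operatorname{Cov}(\phi,g)=\alpha\sum_T\mathbb E\big[c_T(\phi^T-\phi)\big]\le\alpha\sum_T\mathbb P(\phi^T\ne\phi).$$

Let $F_k$ be the event that $\xi_k$ outranks every term outside its own group. If $\phi^T\ne\phi$, then $F_k$ holds for some $k\in T$, either before or after the redraw. The redrawn $\xi_k$ has density at most $2$ relative to its original law. Hence

$$\mathbb P(\phi^T\ne\phi)\le3\sum_{k\in T}\mathbb P(F_k).$$

All indices for which $F_k$ holds lie in a single group, so $\sum_k\mathbb P(F_k)\le r$. We conclude that

$$V^{\rm dict}\le3r2^{-r}+o(1)\le\frac{12(\log_2K)^2}K+o(1).$$

Together with $V^*\ge3/16-o(1)$, this proves the claim for large $N$. □
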